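\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{New Bounds for Finding $m$ out of $s$ Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider group testing in which $s$ out of $t$ elements are defective but only $m$ of them have to be found, for fixed $s$ and $t\to\infty$. Vorobyev showed that for $m=\lfloor s/2\rfloor+1$ two stages and $s\log_2t(1+o(1))$ tests suffice in the worst case, with a second stage of negligible size. We study how far this rate $1/s$ can be improved. First, for every $s\ge2$, an algorithm that always finds that many defectives and makes $o(\log t)$ tests after the first stage needs at least $0.911\,s\log_2t$ tests. Counting gives only about $0.5\,s\log_2t$. Second, if the second stage is unrestricted, then $0.834(s+2m+1)\log_2t(1+o(1))$ tests suffice in the worst case, which beats the rate $1/s$ when $s\ge11m+5$. Third, if the defectives are random, a vanishing error probability is allowed and $s\ge18$, then one defective can be found in a single stage at a rate above $1/s$. The exact rates remain open.
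\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{dorfman}, a set of $t$ elements contains an unknown subset of defectives. A test is applied to a chosen subset and is positive exactly when that subset contains a defective. A $p$-stage algorithm performs its tests in $p$ batches, and each batch may depend on the earlier outcomes. Throughout, there are exactly $s$ defectives, $s$ is fixed and $t\to\infty$. Except in Section~\ref{sec:random}, an algorithm must succeed for every set of defectives.

Sometimes it is enough to name $m$ of the defectives. As in~\cite{vorobyev}, let $N_p(t,s,m)$ be the least worst-case number of tests with which a $p$-stage algorithm can do this, and define the \textit{rate}
$$
R_p(s,m)=\varliminf_{t\to\infty}\frac{\log_2t}{N_p(t,s,m)}.
$$
Call a second stage \textit{short} if it has $o(\log t)$ tests. Let $R_{sh}(s,m)\le R_2(s,m)$ be the supremum of the rates of two-stage algorithms with a short second stage. This class contains every algorithm that finishes by testing a bounded number of elements individually.

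\subsection{Previous results}

Counting the possible answers gives
\begin{equation}\label{eq:count}
R_p(s,m)\le 1/m,
\end{equation}
and fully adaptive algorithms attain this bound; see~\cite{bshouty}. Non-adaptive algorithms were studied under the name of user tracing. For at most $s$ defectives their rate is $\Theta(1/s)$ when $m\le\sqrt s$~\cite{csuros,alon1,alon2}. Bshouty and Haddad-Zaknoon~\cite{bshouty} found the order of the number of tests in many adaptive and non-adaptive settings. Gerbner and Vizer~\cite{gerbner} treated multistage search with no bound on the number of defectives.

Our starting point is the result of Vorobyev~\cite[Theorem~5]{vorobyev}, whose proof gives
\begin{equation}\label{eq:vor}
R_{sh}(s,\lfloor s/2\rfloor+1)\ge 1/s.
\end{equation}
For large $s$ the bounds \eqref{eq:count} and \eqref{eq:vor} differ by a factor close to $2$. We know of no published improvement of the constant in either of them, nor of a two-stage algorithm that beats $1/s$ for large $s$ when $m$ is smaller. The closest sharp-looking converse concerns $s=2$: Coppersmith and Shearer~\cite{cs} proved that weakly union-free families have rate at most $1/2$.

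One might expect $1/s$ to be a general barrier. Tracing one colluder in fingerprinting is the task $m=1$ with a vanishing error probability. Moulin's capacity formula for that task~\cite{moulin}, $\max\frac1sI(X_1,\dots,X_s;Y\mid W)$, equals $1/s$ for the disjunctive channel. A short list of candidates can be checked by $o(\log t)$ random tests made in advance, so this formula would imply that \eqref{eq:vor} is tight. However, we show that it is not an upper bound for this channel when $s\ge18$.

\subsection{Outline}

Section~\ref{sec:pre} contains the notation. In Section~\ref{sec:upper} we prove Theorem~\ref{th:upper}: for every $s\ge2$,
$$
R_{sh}(s,\lfloor s/2\rfloor+1)\le 1.098/s.
$$
So the scheme of~\cite{vorobyev} can be improved by less than $10\%$ within its class. Table~\ref{tab} compares the bounds. In Section~\ref{sec:few} we prove Theorem~\ref{th:few}, which gives
$$
R_2(s,m)\ge 1.199/(s+2m+1).
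$$
Thus a long second stage beats the rate $1/s$ by almost $20\%$ when $m=o(s)$ and $s$ is large. In Section~\ref{sec:random} we prove Theorem~\ref{th:random}, the result on random defectives mentioned above. Section~\ref{sec:concl} lists what remains open. The proofs of the two lemmas are in the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $[t]=\{1,\dots,t\}$ and $z_+=\max(z,0)$. The symbol $\log$ denotes the binary logarithm, and $h$ is the binary entropy function.

A stage of $N$ tests is a binary $N\times t$ matrix $X$. Its columns are $x(1),\dots,x(t)$, and $x_j(a)=1$ when element $a$ is in test $j$. A set $S\subset[t]$ produces the outcome
$$
y(S)=\bigvee_{a\in S}x(a).
$$
A vector $y$ \textit{covers} the element $a$ if $x(a)\vee y=y$. Every defective is covered by the outcome.

Call $X$ an \textit{$(s,m,L)$-list code} if each vector $y$ can be assigned a list $\LL(y)\subset[t]$ of size at most $L$ such that
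$$
|S\cap\LL(y(S))|\ge m\quad\text{whenever }|S|=s.
$$
Suppose that an algorithm finds $m$ defectives and makes at most $b$ tests after the first stage. For a given first outcome it has at most $2^b$ possible answers. Hence its first stage is an $(s,m,m2^b)$-list code.

The list property passes to smaller sets.

\begin{proposition}\label{pr:pad}
For an $(s,m,L)$-list code there are lists $\LL'(y)$ of size at most $L+s$ such that
$$
|S\cap\LL'(y(S))|\ge\min(m,|S|)\quad\text{whenever }|S|\le s.
$$
\end{proposition}
\begin{proof}
If $y$ covers at most $L+s$ elements, let $\LL'(y)$ consist of all of them. Otherwise put $\LL'(y)=\LL(y)$. In the second case, if $y(S)=y$, then we can add to $S$ exactly $s-|S|$ covered elements from outside $S\cup\LL(y)$. The outcome does not change. So the enlarged set has at least $m$ elements in $\LL(y)$, and all of them lie in $S$.
\end{proof}

\section{Upper bound for a majority of defectives}\label{sec:upper}

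Put
$$
\kappa=\frac1{6\ln(3/2)}=0.41105\ldots
$$

\begin{theorem}\label{th:upper}
Let $s\ge2$ and $m=\lfloor s/2\rfloor+1$. Every algorithm that finds $m$ out of $s$ defectives in the worst case and makes $o(\log t)$ tests after the first stage uses at least
$$
\left(\tfrac12+\kappa-o(1)\right)s\log t
$$
tests. Consequently,
$$
\frac1s\le R_{sh}(s,m)\le\frac{1.098}{s}.
$$
\end{theorem}

The proof of~\cite[Theorem~5]{vorobyev} turns each $(s,L,\{0,\dots,\lfloor s/2\rfloor\})$-good code of that paper into such an algorithm. So the same upper bound holds for the rate of those codes.

The difficulty is that the first stage need not treat the defectives symmetrically. For example, the list might always contain the $m$ smallest defectives and no others. We deal with this by keeping a window of $m-1$ known defectives. The list supplies one more. We then delete the oldest member of the window from the defective set and repeat. Each deletion loses only the information that was hidden under one column. The next lemma records the result.

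\begin{lemma}\label{lem:window}
Let $1\le m\le s$ and $0<u<1$. Put $\sigma_n=\sum_{i=0}^{n-1}u^i$ and
$$
F=\max_{0\le v\le1}\left\{h(v^s)+\sigma_{s-m}(u-v)_+v^{m-1}\right\}.
$$
Every $(s,m,L)$-list code of length $N$ and size $t$ satisfies
$$
(m-1+\sigma_{s-m+1})\log\frac t{L+s}\le FN+o(N),
$$
where the term $o(N)$ depends only on $N$ and $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The first stage is a list code with $L=t^{o(1)}$. Apply Lemma~\ref{lem:window} with $u=(4/9)^{1/s}$, and write $n=s-m$. The function $f(z)=u^z$ is decreasing and convex, and
$$
\int_0^{s/2}f(z)\,dz=\kappa s.
$$
It is enough to prove that
\begin{equation}\label{eq:two}
m-1+\sigma_{n+1}\ge(\tfrac12+\kappa)s\quad\text{and}\quad F\le1.
\end{equation}

If $s$ is even, then $m-1=n+1=s/2$, and $\sigma_{s/2}\ge\kappa s$ because $f$ decreases. If $s$ is odd, then $m-1=n=(s-1)/2$. The trapezoid rule and convexity give
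$$
\sigma_{n+1}-\tfrac12\ge\int_0^nf+\tfrac12f(n)\ge\int_0^{s/2}f=\kappa s.
$$
In both cases the first inequality in \eqref{eq:two} follows.

Now we bound $F$. For $v\ge u$ the expression to be maximized is $h(v^s)\le1$. Let $v<u$. The inequality of arithmetic and geometric means gives
$$
u^s-v^s\ge s(u-v)(uv)^{(s-1)/2}.
$$
Since $m-1\ge(s-1)/2$, we obtain
$$
(u-v)v^{m-1}\le\frac{u^s-v^s}{s\,u^{(s-1)/2}}.
$$
By convexity,
$$
u^{1/2}\sigma_n=\sum_{i=0}^{n-1}f(i+\tfrac12)\le\int_0^nf\le\kappa s.
$$
Put $\gamma=\kappa u^{-s/2}=3\kappa/2=0.61657\ldots$ The last two inequalities bound the expression by
$$
h(v^s)+\gamma\left(\tfrac49-v^s\right).
$$
Finally, $\max_z(h(z)-\gamma z)=\log(1+2^{-\gamma})$, and
$$
\log(1+2^{-\gamma})+\tfrac49\gamma<0.7245+0.2741<1.
$$
This proves \eqref{eq:two}. The lower bound on the rate is \eqref{eq:vor}.
\end{proof}

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
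\caption{Bounds on $R_{sh}(s,\lfloor s/2\rfloor+1)$, rounded}
\label{tab}
\centering
\begin{tabular}{||c||c|c|c|c|c||}
\hline
$s$ & 3 & 4 & 5 & 6 & 20\\
\hline
lower \eqref{eq:vor} & 0.333 & 0.250 & 0.200 & 0.167 & 0.050\\
\hline
new upper & 0.366 & 0.275 & 0.220 & 0.183 & 0.055\\
\hline
old upper \eqref{eq:count} & 0.500 & 0.333 & 0.333 & 0.250 & 0.091\\
\hline
\end{tabular}
\end{table}

\section{Algorithm for few defectives}\label{sec:few}

\begin{theorem}\label{th:few}
For all $1\le m\le s$,
$$
N_2(t,s,m)\le\bigl(0.834(s+2m+1)+o(1)\bigr)\log t.
$$
In particular, $R_2(s,m)>1/s$ whenever $s\ge11m+5$.
\end{theorem}

The first stage either leaves very few candidates, or splits the candidates into many parts that each contain a defective. In the second case many parts contain only one or two defectives, and such parts are cheap to search. Using one coordinate of a $q$-ary code to separate defectives is an idea from~\cite{dvps}. The conversion of $q$-ary words to tests is that of Kautz and Singleton~\cite{ks}.

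We do not know in advance which parts are lightly loaded. So we need searches that make no false statement on the other parts.

\begin{lemma}\label{lem:small}
For a set of at most $T$ elements there are non-adaptive schemes $A_1$ and $A_2$ with at most $(1+o(1))\log T$ and $4.35\log T+O(1)$ tests, respectively, that have the following properties. Neither scheme ever names a non-defective element. The scheme $A_i$ names a defective whenever the set contains between $1$ and $i$ defectives.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Put
$$
Q=s+2m,\quad q=\left\lceil\frac{6Q}5\right\rceil,\quad n=\left\lceil\frac{\log t}{\log(3q/Q)}\right\rceil.
$$
Give each element an independent uniform word from $[q]^n$. The first stage has $qn$ tests: for each coordinate and each symbol, test all elements that have this symbol in this coordinate.

For an outcome $y$, let $r$ be the largest number of positive tests in one coordinate. The number $B$ of elements covered by a fixed $y$ is binomial, with mean at most $t(r/q)^n\le(3r/Q)^n$. Chernoff's bound gives $\Pr(B\ge k)\le2^{-k}$ for $k\ge6\E B$. There are $2^{qn}$ vectors $y$. Hence the words can be chosen so that every $y$ covers at most
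$$
T=6(3r/Q)^n+qn+1
$$
elements.

Choose a coordinate with $r$ positive tests. Its symbols split the covered elements into $r\le s$ disjoint parts, and each part contains a defective. Put $\rho=r/Q$. The second stage depends on $\rho$.

\begin{enumerate}
\item $\rho\le1/3$. Here $T=O(\log t)$. An $s$-disjunctive code on the covered elements finds all defectives with $O(s^2\log T)=o(\log t)$ tests~\cite{survey}.

\item $1/3<\rho\le1/2$. Apply $A_2$ to $Q-2r$ parts and $A_1$ to the other $3r-Q$ parts. A part on which $A_i$ names nothing has at least $i+1$ defectives. If fewer than $m$ parts yielded a defective, the number of defectives would be at least
$$
3(Q-2r)+2(3r-Q)-2(m-1)=s+2,
$$
which is impossible. The number of tests is at most
$$
Qn(3.35-5.7\rho)\log(3\rho)+o(\log t).
$$

\item $\rho>1/2$. Apply $A_1$ to $Q-r$ of the $r$ parts. If fewer than $m$ of them yielded a defective, the number of defectives would be at least
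$$
r+(Q-r)-(m-1)>s.
$$
The number of tests is at most
$$
Qn(1-\rho)\log(3\rho)+o(\log t).
$$
\end{enumerate}

Replace $\log(3\rho)$ by its tangent at $\rho=0.45$ in the second case, and at $\rho=0.62$ in the third. Maximizing the resulting quadratics gives, in the respective ranges,
\begin{align*}
(3.35-5.7\rho)\log(3\rho)&<0.3400,\\
(1-\rho)\log(3\rho)&<0.3403.
\end{align*}
So the two stages together use at most $n(q+0.341Q)+o(\log t)$ tests. Since $1.2Q\le q\le1.2Q+0.8$, this is at most
$$
\left(\frac{1.541Q+0.8}{\log3.6}+o(1)\right)\log t,
$$
and the fraction is less than $0.834(Q+1)$. Finally, $0.834(s+2m+1)<s$ when $s\ge11m+5$.
\end{proof}

\section{Finding one of $s$ random defectives}\label{sec:random}

The asymmetry discussed in Section~\ref{sec:upper} really occurs, and it can raise the rate.

\begin{theorem}\label{th:random}
For every $s\ge18$ there is $R>1/s$ with the following property. Let the set of defectives be a uniformly random $s$-subset of $[t]$. Then $(1/R+o(1))\log t$ non-adaptive tests suffice to name one defective with probability $1-o(1)$.
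\end{theorem}

We divide the elements into ordered classes and mark a few tests for each class. The columns of later classes are cut into independent pieces along these marks. On the marked tests of one defective, the decoder gives up on all later defectives, and this does not harm their other pieces. The design is in the spirit of interference alignment~\cite{cj}.

\begin{proof}[Proof of Theorem~\ref{th:random}]
The numbers $\varepsilon>0$ and $R$ will depend only on $s$. Fix an integer $M$ and put $N=\lceil(\log t+\log\log t)/R\rceil$. For a binary word $\tau$ of any length, let $\nu(\tau)$ be its probability when the bits are independent and equal $1$ with probability $\varepsilon$.

\textit{The matrix.} For every $\omega\in\{0,1\}^M$ create a \textit{cell} of $\lceil\nu(\omega)N\rceil$ tests. A \textit{segment} is a pair $(a,\tau)$ with $a\in[M]$ and $\tau\in\{0,1\}^{a-1}$. It occupies the cells $\omega$ that begin with $\tau$.

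Give the segment $(a,\tau)$ a codebook of $\lceil2^{R\nu(\tau)N}\rceil$ random words on its cells. All entries of all words are independent. An entry in the cell $\omega$ is zero with probability $2^{-1/s}$ if $\omega_a=0$, and with probability $0.6\cdot2^{-1/s}$ if $\omega_a=1$.

Each element independently picks a uniform class $a\in[M]$ and a uniform index in each codebook $(a,\tau)$. These choices form its \textit{label}. Its column is the concatenation of the chosen words. We also test each of the $M$ classes as a whole.

Each class has at least $2^{RN}\ge t\log t$ labels. So with probability at least $1-s^2/M-o(1)$, the defectives lie in distinct classes and none of them shares its label with another element.

\textit{The decoder.} Suppose that the classes of the defectives are $a_1<\dots<a_s$. The decoder learns them from the last $M$ tests. Number the defectives in this order. Call defective $k$ \textit{marked} in the cell $\omega$ if $\omega_{a_k}=1$. Let $d=d(\omega)$ be the first marked defective, and put $d=s$ if none is marked.

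Call the segment $(a_k,\tau)$ \textit{active} if $\tau_{a_i}=0$ for all $i<k$. The decoder tries to recover the indices in all active segments. In the cell $\omega$ these are the segments of the defectives $1,\dots,d$. The words of the other defectives act there as independent memoryless noise. Every segment of defective $1$ is active, so success reveals its label.

Let $X_1,\dots,X_s$ be independent bits distributed as the entries of the defectives in the cell $\omega$, and let $Y$ be their disjunction. Call a vector $(b_1,\dots,b_d)$ \textit{admissible} for $\omega$ if
$$
\sum_{k\in K}b_k\le I(X_K;Y\mid X_{[d]\setminus K})\quad\text{for all }K\subset[d].
$$
Suppose that we have admissible vectors $b(\omega)$ that depend only on which defectives are marked, and that for $\omega\sim\nu$ and every $k$,
\begin{equation}\label{eq:avg}
\E\bigl[b_k(\omega)\mid 1,\dots,k-1\text{ are unmarked}\bigr]>R.
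\end{equation}
The left-hand side is the average of $b_k$ over any active segment of defective $k$. Take a nonempty set $\mathcal K$ of active segments, and let $K(\omega)$ be the set of defectives whose segment in $\omega$ belongs to $\mathcal K$. Then
\begin{multline*}
\sum_{(a,\tau)\in\mathcal K}R\nu(\tau)
<\sum_\omega\nu(\omega)\sum_{k\in K(\omega)}b_k(\omega)\\
\le\sum_\omega\nu(\omega)\,I\bigl(X_{K(\omega)};Y\mid X_{[d]\setminus K(\omega)}\bigr).
\end{multline*}
Regard the active segments as the senders of a multiple-access channel, with the cell as a time-sharing variable. The random coding theorem for this channel~\cite[Section~15.3]{cover} says that independent random codebooks are decoded with probability $1-o(1)$ if every nonempty set of senders has total rate below its conditional mutual information. This is the inequality just obtained. It remains to arrange \eqref{eq:avg} with $R>1/s$.

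\textit{The rates.} If two or more defectives are marked, put $b=0$.

If only defective $i$ is marked, put
$$
b_k=b_k^{(i)}=I(X_k;Y\mid X_1,\dots,X_{k-1}),\quad k\le i.
$$
This vector is admissible because the bits are independent. Its sum is
$$
I(X_1,\dots,X_i;Y)=h(0.3)-0.6\,g(i/s),
$$
where $g(z)=2^{-z}h(2^{z-1})$. Define
$$
e_k=\sum_{i=k}^s\left(b_k^{(i)}-\frac1s\right),\qquad G=\sum_{k=1}^se_k.
$$
Then
$$
G=s\,h(0.3)-0.6\sum_{i=1}^sg(i/s)-\frac{s+1}2.
$$
The function $g$ decreases on $[0,1]$. Substituting $v=2^{z-1}$ and integrating by parts, we find
$$
\int_0^1g(z)\,dz=\frac{2\ln2-\pi^2/12}{2\ln^22}<0.5868.
$$
Also $h(0.3)>0.8812$. Hence $G>0.029s-0.5$, which is positive for $s\ge18$.

If no defective is marked, put
$$
b_k=\frac1s+\varepsilon\left(\frac Gs-e_k\right),\quad k\le s.
$$
The sum of these numbers is $1=I(X_1,\dots,X_s;Y)$. For $0<|K|<s$ put $v=2^{-|K|/s}\in(1/2,1)$. Then
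$$
I(X_K;Y\mid X_{[s]\setminus K})=\frac{h(v)}{2v}>-\log v=\frac{|K|}s.
$$
The inequality holds because $v\ln v-(1-v)\ln(1-v)$ is strictly concave on $(1/2,1)$ and vanishes at both ends. So $b$ is admissible for small $\varepsilon$.

With these choices, the left-hand side of \eqref{eq:avg} equals
\begin{multline*}
\frac1s+\varepsilon\left(\frac Gs-e_k\right)+\varepsilon e_k+O(\varepsilon^2)\\
=\frac{1+\varepsilon G}s+O(\varepsilon^2),
\end{multline*}
and it does not depend on $M$. Thus \eqref{eq:avg} holds with some $R>1/s$ when $\varepsilon$ is small. Let $M$ tend to infinity slowly enough, and fix a matrix whose error probability is at most the average.
\end{proof}

Before the last step, the randomized matrix succeeds with probability $1-o(1)$ for each fixed set of defectives. So it is also a randomized fingerprinting code for the disjunctive channel, with rate above $1/s$. We make no claim about the fingerprinting game in which the coalition chooses its channel under the marking assumption.

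\section{Conclusion}\label{sec:concl}

With a short second stage, the optimal rate for finding $\lfloor s/2\rfloor+1$ defectives lies between $1/s$ and $1.098/s$. When $s\ge11m+5$, a long second stage beats $1/s$ in the worst case. When $m=1$ and $s\ge18$, a single stage beats $1/s$ for random defectives, by a small amount that we have not optimized.

We have not determined any of these rates exactly. Theorem~\ref{th:upper} does not cover long second stages, and Theorem~\ref{th:few} does not improve \eqref{eq:vor} at $m=\lfloor s/2\rfloor+1$. The main open question is whether $R_{sh}(s,m)=1/s$ for all $m\le\lfloor s/2\rfloor+1$. Theorem~\ref{th:random} shows that, for $m=1$ and $s\ge18$, a proof would have to use the worst-case requirement.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:window}]
All implied constants depend only on $s$. Step~1 plays the role of the wringing technique~\cite{ahlswede}, and Step~4 adapts the chain-rule proof of Shearer's inequality~\cite{shearer}.

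\textit{Step 1: a distribution on the elements.}
For a distribution $\mu$ on $[t]$, let $p_\mu\in[0,1]^N$ be the mean of a column drawn from $\mu$. Choose $\mu$ to maximize
$$
\|p_\mu\|_2^2+\sqrt N\,H(\mu).
$$
Write $p=p_\mu$ and $v_j=1-p_j$. Comparison with the uniform distribution gives
\begin{equation}\label{eq:Hmu}
H(\mu)\ge\log t-\sqrt N.
\end{equation}
Let $\xi\sim\mu$, and let $\Theta$ be any discrete random variable. Compare $\mu$ with each conditional law of $\xi$ given $\Theta$, and average. This gives
\begin{equation}\label{eq:wring}
\E\bigl\|\E[x(\xi)\mid\Theta]-p\bigr\|_2^2\le\sqrt N\,I(\xi;\Theta).
\end{equation}

\textit{Step 2: ordering the defectives.}
Draw $\xi_1,\dots,\xi_s$ independently from $\mu$. We rearrange them as $\zeta_i=\xi_{\pi(i)}$, where the permutation $\pi$ is a function of the tuple. Put
$$
V_i=\bigvee_{k=i}^sx(\zeta_k),\qquad W_i=(\zeta_i,\dots,\zeta_{i+m-2})
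$$
for $1\le i\le s-m+1$. The tuple $W_i$ is the window; it is empty if $m=1$.

By Proposition~\ref{pr:pad}, every tuple with between $m$ and $s$ entries has at least $m$ entries in the list $\LL'$ of its outcome. This remains true when entries repeat. So we can first choose $\zeta_1,\dots,\zeta_m\in\LL'(V_1)$. Then, for $i=2,\dots,s-m+1$, we can choose
$$
\zeta_{i+m-1}\in\LL'(V_i).
$$
Indeed, $V_i$ is determined once $\zeta_1,\dots,\zeta_{i-1}$ have been removed, and only $m-1$ of the remaining entries have already been placed.

Write $H'$ and $I'$ for entropy and information conditioned on $\pi$, and $\zeta_{-i}$ for the tuple without $\zeta_i$. We have
$$
H'(\zeta_1,\dots,\zeta_s)\ge sH(\mu)-\log s!
$$
and $H'(\zeta_{-i})\le(s-1)\log t$. Together with \eqref{eq:Hmu}, this gives
\begin{equation}\label{eq:indep}
\begin{aligned}
H'(\zeta_i\mid\zeta_{-i})&\ge\log t-O(\sqrt N),\\
I'(\zeta_i;\zeta_{-i})&=O(\sqrt N).
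\end{aligned}
\end{equation}

Next, $I(\xi_a;\pi,\xi_{-a})\le\log s!$ for each $a$. On the event $\pi(i)=a$, conditioning on $(\pi,\zeta_{-i})$ is the same as conditioning on $(\pi,\xi_{-a})$. So \eqref{eq:wring} and the Cauchy--Schwarz inequality give
\begin{multline*}
\E\bigl\|\E[x(\zeta_i)\mid\pi,\zeta_{-i}]-p\bigr\|_1\\
\le\sum_{a=1}^s\E\bigl\|\E[x(\xi_a)\mid\pi,\xi_{-a}]-p\bigr\|_1=O(N^{3/4}).
\end{multline*}
Write $\bar x_j=1-x_j$. It follows that for any functions $\phi_j$ of $(\pi,\zeta_{-i})$ with values in $[0,1]$,
\begin{equation}\label{eq:factor}
\sum_{j=1}^N\bigl|\E[\bar x_j(\zeta_i)\phi_j]-v_j\E\phi_j\bigr|=O(N^{3/4}).
\end{equation}

\textit{Step 3: adding an element to the window.}
Put $\ell=\log(t/(L+s))$ and $D_i=H'(V_i\mid W_i)$. Coordinate $j$ of $V_1$ is zero with probability $v_j^s$. All entries of $W_1$ lie in $\LL'(V_1)$. Hence, by \eqref{eq:indep},
\begin{multline}\label{eq:start}
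\sum_jh(v_j^s)\ge H'(V_1)=I'(W_1;V_1)+D_1\\
\ge(m-1)\ell+D_1-o(N).
\end{multline}
In the same way, $\zeta_{i+m-1}\in\LL'(V_i)$ gives
$$
I'(\zeta_{i+m-1};V_i\mid W_i)\ge\ell-o(N).
$$
Therefore $D_{s-m+1}\ge\ell-o(N)$. For $i\le s-m$ we have $(W_i,\zeta_{i+m-1})=(\zeta_i,W_{i+1})$, and so
\begin{equation}\label{eq:add}
D_i\ge\ell+H'(V_i\mid\zeta_i,W_{i+1})-o(N).
\end{equation}

\textit{Step 4: deleting an element from the window.}
Fix $i\le s-m$. Let $Z=V_{i+1}$, so that $V_i=x(\zeta_i)\vee Z$. Put
\begin{gather*}
\Gamma_j=(\pi,W_{i+1},Z_1,\dots,Z_{j-1}),\\
\alpha_j=\Pr(Z_j=1\mid\Gamma_j),\qquad
\beta_j=\Pr(Z_j=1\mid\Gamma_j,\zeta_i),
\end{gather*}
and $d_j=\E h(\alpha_j)$. By the chain rule, $\sum_jd_j=D_{i+1}$.

The first $j-1$ coordinates of $V_i$ are determined by $(\Gamma_j,\zeta_i)$. Coordinate $j$ equals $Z_j$ if $x_j(\zeta_i)=0$, and equals $1$ otherwise. So the chain rule also gives
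$$
H'(V_i\mid\zeta_i,W_{i+1})\ge\sum_j\E[\bar x_j(\zeta_i)h(\beta_j)].
$$

By \eqref{eq:indep},
$$
\sum_jI(Z_j;\zeta_i\mid\Gamma_j)=I'(Z;\zeta_i\mid W_{i+1})=O(\sqrt N).
$$
Pinsker's inequality and the Cauchy--Schwarz inequality yield $\sum_j\E|\alpha_j-\beta_j|=O(N^{3/4})$. Since $h$ is uniformly continuous, $\sum_j\E|h(\alpha_j)-h(\beta_j)|=o(N)$. We may thus replace $\beta_j$ by $\alpha_j$ and apply \eqref{eq:factor} with $\phi_j=h(\alpha_j)$:
\begin{equation}\label{eq:delete}
H'(V_i\mid\zeta_i,W_{i+1})\ge\sum_jv_jd_j-o(N).
\end{equation}

Let $P_j$ be the probability that all $m-1$ columns of $W_{i+1}$ are zero at coordinate $j$. If one of them is not, then $Z_j=1$ is determined by $\Gamma_j$. So $d_j\le P_j$. Applying \eqref{eq:factor} $m-1$ times gives $\sum_j|P_j-v_j^{m-1}|=o(N)$. Put
$$
\Lambda=\sum_j(u-v_j)_+v_j^{m-1}.
$$
Since $v_j\ge u-(u-v_j)_+$, we obtain
\begin{equation}\label{eq:lin}
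\sum_jv_jd_j\ge uD_{i+1}-\Lambda-o(N).
\end{equation}

\textit{Step 5: the recursion.}
Inequalities \eqref{eq:add}, \eqref{eq:delete} and \eqref{eq:lin} show that
$$
D_i\ge\ell+uD_{i+1}-\Lambda-o(N),\quad 1\le i\le s-m.
$$
Starting from $D_{s-m+1}\ge\ell-o(N)$, we get
$$
D_1\ge\sigma_{s-m+1}\ell-\sigma_{s-m}\Lambda-o(N).
$$
Substitute this into \eqref{eq:start}:
$$
(m-1+\sigma_{s-m+1})\ell\le\sum_jh(v_j^s)+\sigma_{s-m}\Lambda+o(N).
$$
The right-hand side is at most $FN+o(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Both schemes use the definite defectives rule~\cite{abj}: name an element if it is the only covered element in some positive test. Such an element is always defective.

For $A_1$, take distinct nonzero columns of equal weight. A length of $(1+o(1))\log T$ suffices. A single defective is then the only covered element, so it is named.

For $A_2$, take $2T$ independent uniform words from $[5]^n$, and turn each coordinate into five tests, one for each symbol. Call two equal words a \textit{bad configuration of order $0$}. For $j\ge1$, a \textit{bad configuration of order $j$} consists of a pair $S$ of words and a set $Z$ of $j$ other words such that, in every coordinate:
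\begin{enumerate}
\item each symbol of $Z$ is a symbol of $S$;
\item if the two symbols of $S$ differ, then both occur in $Z$.
\end{enumerate}

Suppose that a family of words has no bad configuration. A single defective is named, as for $A_1$. Let $S$ be a pair of defectives, and let $Z$ be the set of the other covered elements. If $Z$ is empty, then both defectives are named, because their words differ. Otherwise the first condition holds, so the second fails in some coordinate. There one of the defectives is the only covered element in its test, and it is named.

Let $\theta_j$ be the probability that one coordinate satisfies the conditions of order $j$. Then $\theta_0=1/5$, and for $j\ge1$,
$$
\theta_j=\frac15\cdot\frac1{5^j}+\frac45\cdot\frac{2^j-2}{5^j}=\frac{2^{j+2}-7}{5^{j+1}}.
$$
We have $\theta_j\le0.45^{j+1}$ for all $j\ge0$. For $j\le4$ this is checked directly; the closest cases are $25<2.25^4$ and $57<2.25^5$. For $j\ge5$ it follows from $1.125^6>2$.

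Take the least $n$ with $2T\cdot0.45^n\le1/3$. The expected number of bad configurations is at most
$$
\sum_{j\ge0}(2T)^{j+2}\theta_j^n\le2T\sum_{j\ge0}3^{-(j+1)}=T.
$$
Choose words for which this number is at most $T$, and delete one word from each bad configuration. At least $T$ words remain. The number of tests is
$$
5n=\frac{5\log T}{\log(1/0.45)}+O(1)\le4.35\log T+O(1).
$$
\end{proof}

\end{document}
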